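# A Rank-Adaptive Bandit Approach to Negotiation

Claude

*Autonomous unpublished manuscript*

## Abstract

A negotiator that meets many counterparts must learn a hidden state for each of them. With $m$ counterparts, $h$ bid features and $T$ steps, this contributes up to $\tilde O(hm\sqrt T)$ to the regret bound of NegUCB (Li, Mu and Qi, 2024). When the hidden states have rank $k\ge1$, the best bound we know of for arbitrary bid sets has leading term $\sqrt{hkmT}$. We remove the feature dimension from this term. For any sequence of counterparts, contexts, bid sets and benefits fixed in advance, our algorithm NegRank has regret $\tilde O(k\sqrt{mT}+k\Gamma^4\sqrt T+m\Gamma)$, where $\Gamma$ is the information gain of a single counterpart. It does not know $k$, and it needs no assumption on the shape of the bid sets or the diversity of the counterparts. The leading term is optimal. We also prove that if bid sets may react to past answers, regret $\Omega(\sqrt{hkmT})$ is unavoidable for $k\ge2$.

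## 1 Introduction

A trading agent rarely bargains with only one partner. It offers bundles of items to many counterparts and sees only whether each offer is accepted. Li, Mu and Qi (2024) model this as a contextual combinatorial bandit in which acceptance depends on observed contexts and on a hidden state of the counterpart. Their Theorem 3.5 bounds the regret of NegUCB by $\tilde O((h_*+m_*)\sqrt T)$, where $h_*\le h^2$ and $m_*\le mh$ are effective dimensions.

Three obstacles stand in the way of a better guarantee. **Many hidden states**: each counterpart is charged for all $h$ features, even if the counterparts differ in only a few directions. **Handcrafted features**: the map from bids to features must be known (their Assumption 3.1), a limitation they leave to future work. **Irregular bid sets**: a direction that is almost invisible on typical bids can decide which bid is best. The relevant directions must then be learned more accurately than any one counterpart's data allow.

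NegRank addresses these obstacles by spending a small fraction of its steps on testing candidate subspaces. A squared residual has a noise floor, which adds up over counterparts. We instead multiply a fresh answer by a nearly unbiased estimate built from earlier answers, so that the noise averages out.

We make three contributions, all stated in Section 3.3. First, we prove a regret bound whose leading term depends on the effective rank of the hidden states rather than on the feature dimension. Second, we deduce that unknown bid features leave the leading term unchanged. Third, we show that this term is optimal, and that it cannot be attained against adaptive bid sets. The results are statistical: NegRank takes exponential time, and we report no experiments.

## 2 Related Work

### 2.1 Negotiation

Bargaining strategies have often been trained by reinforcement learning (Lewis et al., 2017; Cao et al., 2018). The bandit formulation used here is due to Li, Mu and Qi (2024), whose hidden states build on FactorUCB (Wang et al., 2017). We keep their model and their notion of regret, but do not use their analysis.

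### 2.2 Multi-Armed Bandits

Learning the hidden states is a multi-task linear bandit problem. For general action sets, Hu et al. (2021) give upper and lower bounds whose leading terms, $\sqrt{hkmT}$ and $k\sqrt{mT}$, differ by $\sqrt{h/k}$. The feature dimension has been removed from the leading term for Gaussian contexts, and for ellipsoidal action sets with diverse tasks (Yang et al., 2021; 2022). Duong et al. (2024) drop diversity for ellipsoids at the price of a $T^{2/3}$ term. To our knowledge, the gap for general action sets was open. Jin (2026) separates oblivious from adaptive action sets for a single task, but that separation disappears when there are exponentially many actions. Ours compares the two environments with no limit on the number of bids.

*Table 1. Regret up to logarithms when only hidden states are present. Here $K$ is the number of bids. The three earlier low-rank methods know $k$ and prescribe the order of the tasks.*

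| Method | Bid sets | Regret |
|---|---|---|
| NegUCB | arbitrary | $hm\sqrt T$ |
| Separate UCB learners (Abbasi-Yadkori, 2012) | arbitrary | $h\sqrt{mT}$ |
| Valko et al. (2013); Li et al. (2019) | arbitrary, oblivious | $\sqrt{hmT\log K}$ |
| Hu et al. (2021) | arbitrary | $\sqrt{hkmT}+h\sqrt{kT}$ |
| Yang et al. (2022), diverse tasks | ellipsoid | $k\sqrt{mT}+h\sqrt{kT}$ |
| Duong et al. (2024) | ellipsoid | $k\sqrt{mT}+hk^{1/3}T^{2/3}+mh^2+hkT/m$ |
| **NegRank** | arbitrary, oblivious | $k\sqrt{mT}+kh^4\sqrt T+mh$ |

Several of our tools are borrowed. The reduction to regression and the log-determinant barrier come from Foster and Rakhlin (2020) and Foster et al. (2020). Products of independent observations were used to estimate quadratic quantities by Kong and Valiant (2018), for bandit model selection by Foster et al. (2019), and for subspace recovery by Kong et al. (2020). Choosing covariates orthogonal to the current estimate is in the spirit of Lattimore (2023).

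## 3 Methodology

Vectors lie in a separable Hilbert space. We write $\|x\|_A^2=\langle x,Ax\rangle$, $P_V$ for the orthogonal projection onto $V$, and $\Sigma(\pi)=\mathbb E_{a\sim\pi}[aa^{\mathsf T}]$. The symbol $\lesssim$ hides absolute constants.

### 3.1 Negotiation Formulation

#### 3.1.1 Negotiation Framework

At step $t\le T$ the negotiator sees a counterpart $w_t\in[m]$, a context $x_t$, a finite bid set $B_t$, and a benefit function with $|f_t|\le\alpha_f$. It proposes $b_t\in B_t$, which is accepted with probability $r_t(b_t)$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{b\in B_t}r_t(b)f_t(b)-r_t(b_t)f_t(b_t)\Big).$$

The environment is *oblivious* if the sequence $(w_t,x_t,B_t,f_t)$ is fixed in advance. The sequence is otherwise arbitrary and is revealed one step at a time. The environment is *adaptive* if the sequence may depend on past bids and answers.

#### 3.1.2 Acceptance Function

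**Assumption 3.1.** For an item matrix $Y$ and a feature map $\phi$,

$$r_t(b)=\langle\Theta,\phi(bY)\otimes\phi(x_t)\rangle+\langle u_{w_t},\phi(bY)\rangle .$$

Both feature vectors have norm at most one, $\|\Theta\|\le\beta_\theta$, and $\|u_w\|\le\beta_u$ for every $w$.

This is the model of NegUCB, which bounds the whole matrix $U$ of hidden states rather than each row. Put

$$\theta_w=\frac1{\sqrt2}\Big(\frac{\Theta}{\beta_\theta},\frac{u_w}{\beta_u}\Big),\qquad a_t(b)=\frac{\sqrt2f_t(b)}{\alpha_f}\big(\beta_\theta\,\phi(bY)\otimes\phi(x_t),\ \beta_u\,\phi(bY)\big).$$

We identify $B_t$ with the family $A_t=(a_t(b))_{b\in B_t}$. Proposing $a_t\in A_t$ gives a normalized payoff $y_t\in[-1,1]$, equal to $f_t(b_t)/\alpha_f$ on acceptance and to $0$ otherwise. Its mean is $\mu_t(a_t)=\langle\theta_{w_t},a_t\rangle$, and $\|\theta_w\|\le1$.

Fix $\delta\in(0,1)$ and let $L=\log_2(2T/\delta)$.

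**Assumption 3.2.** All $A_t$ lie in a known set $\mathcal A$. A known integer $\Gamma\ge L$ satisfies $\log\det(I+T\Sigma(\pi))\le\Gamma$ for every finitely supported distribution $\pi$ on $\mathcal A$.

Thus $\Gamma$ bounds the maximal information gain of *one* counterpart and does not depend on $m$. We take $T\ge\max\{5,m,\Gamma,2\beta_\theta^2+2\beta_u^2\}$, so we may assume $\|a\|^2\le T$ on $\mathcal A$. In dimension $d$ one can then choose $\Gamma=\lceil2dL\rceil$.

Let $M=m+\Gamma^8$. The *effective rank* is

$$k_*=\inf_V\Big\{\dim V+\frac\Gamma M\,\mathrm{res}(V)\Big\},\qquad \mathrm{res}(V)=\sum_{t=1}^T\max_{a\in A_t}\langle\theta_{w_t}-P_V\theta_{w_t},a\rangle^2,\tag{1}$$

where $V$ ranges over nonzero finite-dimensional subspaces. Let $s_j$ be the singular values of the matrix with rows $u_{w_1},\dots,u_{w_T}$. Taking one direction for $\Theta$ together with the leading singular directions gives

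$$k_*\le1+\sum_j\min\{1,\Gamma s_j^2/M\}\le1+\operatorname{rank}U.\tag{2}$$

### 3.2 Rank-Adaptive Negotiation

NegRank has *scouting steps*, *probes* and *main steps*. Each kind keeps its own data. The parameters are

$$\rho=\Gamma^{-2},\qquad\lambda=\sqrt{T/M},\qquad\eta=1/(48L\sqrt M).$$

Ties are broken by fixed rules.

#### 3.2.1 Plausible Bids

Let $G_t=I+\sum a_sa_s^{\mathsf T}$ and $\hat\theta_t=G_t^{-1}\sum y_sa_s$, summing over earlier scouting steps with counterpart $w_t$. Give each bid the interval $\langle\hat\theta_t,a\rangle\pm4\sqrt\Gamma\|a\|_{G_t^{-1}}$. The *plausible set* $C_t\subseteq A_t$ consists of the bids whose upper endpoint is at least every lower endpoint.

Let $\pi_t$ maximize $\log\det(I+T\Sigma(\pi))$ over distributions on $C_t$. Put $\Sigma_t=\Sigma(\pi_t)$ and $\bar\Sigma_t=\Sigma_t+I/T$. With $\mathcal P_t$ the set of earlier probes with counterpart $w_t$, define

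$$H_t=\frac IT+\sum_{s\in\mathcal P_t}\bar\Sigma_s,\qquad\tilde\theta_t=H_t^{-1}\sum_{s\in\mathcal P_t}y_sa_s,\qquad\chi_t=\operatorname{tr}(\Sigma_tH_t^{-1}).$$

#### 3.2.2 Candidate Subspaces

**Lemma 3.3.** There is a subset $\mathcal N$ of the unit ball, with $\log|\mathcal N|\le3\Gamma/2$, such that every $v$ in the unit ball has some $v'\in\mathcal N$ with $\sup_{a\in\mathcal A}\langle v-v',a\rangle^2\le12\Gamma/T$. Moreover, $k_*\le2\Gamma$.

A *candidate* $W$ is a tuple of $k(W)\in[3\Gamma]$ elements of $\mathcal N$. Its initial weight is $q_1(W)=(3\Gamma)^{-1}|\mathcal N|^{-k(W)}$, and $P_W$ is the projection onto its span. Put

$$\Pi_{t,W}=(P_W\Sigma_tP_W+I/T)^{-1}P_W\Sigma_t,\qquad Q_{t,W}=\Sigma_t(I-\Pi_{t,W}).$$

The operator $Q_{t,W}$ is self-adjoint, and

$$\langle x,Q_{t,W}x\rangle=\min_{v\in\operatorname{span}W}\big\{\|x-v\|_{\Sigma_t}^2+\|v\|^2/T\big\},\tag{3}$$

with minimizer $\Pi_{t,W}x$. In particular, $0\preceq Q_{t,W}\preceq\Sigma_t$. The misfit of $W$, its penalty and its penalized misfit are

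$$\ell_t(W)=\langle\theta_{w_t},Q_{t,W}\theta_{w_t}\rangle,\qquad\mathrm{pen}(W)=\frac{k(W)}{\lambda^2\Gamma},\qquad\bar\ell_t=\ell_t+\mathrm{pen}.$$

A probe yields an estimate of the misfit and a positive update factor:

$$\hat\ell_t(W)=y_t\langle a_t,(I-\Pi_{t,W})\tilde\theta_t\rangle,\qquad F_t=(1-\eta\hat\ell_t+\eta^2\hat\ell_t^2)\,e^{-\eta\,\mathrm{pen}}.$$

#### 3.2.3 NegRank Algorithm

Main steps use a forecast $\hat\mu_t:A_t\to[-1,1]$. An *expert* is a candidate $W=(v_1,\dots,v_k)$ together with coefficients $c_{w,j}\in T^{-1}\mathbb Z\cap[-1,1]$ for $w\in[m]$ and $j\in[k]$. It has prior weight $q_1(W)(2T+1)^{-km}$ and predicts $\sum_jc_{w_t,j}\langle v_j,a\rangle$, clipped to $[-1,1]$. The forecast is the exponentially weighted average of the experts, with rate $1/8$ and square loss on earlier main steps.

**Algorithm 1 (NegRank).** At step $t$, draw an independent label $\mathsf S$, $\mathsf P$ or $\mathsf M$ with probabilities $\rho$, $\rho$ and $1-2\rho$. Apply the first rule that fits.

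1. *Scouting step.* If the label is $\mathsf S$, propose a maximizer of $\|a\|_{G_t^{-1}}$ over $C_t$.
2. *Forced probe.* If $\chi_t>1$, propose $a_t\sim\pi_t$.
3. *Test probe.* If the label is $\mathsf P$, propose $a_t\sim\pi_t$ and set $q_{t+1}\propto q_tF_t$.
4. *Main step.* Draw $W\sim q_t$ and put $z_a=(P_Wa,\hat\mu_t(a))$. Propose $a_t\sim p$, where $p$ maximizes $\log\det(I+T\,\mathbb E_p[z_az_a^{\mathsf T}])+\lambda\,\mathbb E_p\hat\mu_t(a)$ over distributions on $C_t$.

Except at test probes, $q_{t+1}=q_t$.

### 3.3 Theoretical Analysis of NegRank

**Lemma 3.4.** In any environment, with probability at least $1-2e^{-L}$, every $C_t$ contains an optimal bid $a_t^*$, and

$$\sum_{t=1}^T\max_{a\in C_t}\big(\mu_t(a_t^*)-\mu_t(a)\big)\le40\,\Gamma^2\sqrt{mT}.$$

The next lemma is the central estimate. For large $m$, the usual least-squares analysis gives a total squared error of order $k_*m$. The lemma bounds the misfit by a quantity that is $\Gamma$ times smaller.

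**Lemma 3.5.** Let the environment be oblivious and $M\le T$. With probability at least $1-6e^{-L}$,

$$\sum_{t:\,\chi_t\le1}\mathbb E_{W\sim q_t}\bar\ell_t(W)\lesssim Lk_*M/\Gamma .$$

**Theorem 3.6.** Under Assumptions 3.1 and 3.2, in every oblivious environment, NegRank satisfies

$$\mathrm{Reg}_T\lesssim\alpha_fL\Big(k_*\sqrt{(m+\Gamma^8)\,T}+m\Gamma\Big)$$

with probability at least $1-\delta$, where $k_*\le\min\{1+\operatorname{rank}U,\ 2\Gamma\}$. In every adaptive environment, it satisfies $\mathrm{Reg}_T\le40\alpha_f\Gamma^2\sqrt{mT}$ with the same probability.

For $m\ge\Gamma^8$ and $T\ge m\Gamma^2$, the first bound is $O(\alpha_fLk_*\sqrt{mT})$. It carries no factor for the kernel dimension, the number of bids or their cardinality. Low rank is not assumed: the algorithm benefits from whatever spectral decay appears in (2). In this range even the second bound is $O(\alpha_fm^{3/4}\sqrt T)$, whereas the worst-case bound for NegUCB is linear in $m$. For small $m$, the earlier bounds in Table 1 can be better.

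**Corollary 3.7 (unknown bid features).** Replace $\phi(bY)$ in Assumption 3.1 by $\Psi^{\mathsf T}\varphi(b)$. Here $\varphi(b)\in\mathbb R^N$ is known, and $\Psi\in\mathbb R^{N\times h}$ is unknown. Suppose $\phi(x_t)\in\mathbb R^h$ and all norms are bounded by known constants. In every oblivious environment, with probability at least $1-\delta$, NegRank run with $\varphi$ has regret

$$\alpha_f\,\tilde O\big(h\sqrt{mT}+h(Nh)^4\sqrt T+mNh\big).$$

For an unknown item matrix $Y$ and a polynomial kernel of degree $p$, take $\varphi$ to list the monomials in $b$ of degree at most $p$. For a completely unknown feature map, take $\varphi$ to be the indicator vector of the bid. In both cases the leading term is the one that is optimal for known features, by part (a) below.

**Theorem 3.8.** Let $2\le k\le h$ and $T\ge32hkm^2$. Consider the linear kernel with $h+1$ features, $f_t\equiv1$, $\|\Theta\|\le1$, $\|U\|_F\le1$ and $\operatorname{rank}U\le k$. Every algorithm has

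- **(a)** $\mathbb E\,\mathrm{Reg}_T\ge k\sqrt{mT}/23$ in some oblivious environment;
- **(b)** $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{hkmT}/256$ in some adaptive environment.

Part (a) is the standard bound (Yang et al., 2021), included here for binary answers. Part (b) shows that the first bound in Theorem 3.6 needs obliviousness. It also matches the leading term of Hu et al. (2021).

## 4 Conclusion

With many counterparts and a long horizon, rank-$k$ hidden states cost $\tilde\Theta(k\sqrt{mT})$ for arbitrary oblivious bid sets, even when the rank and the subspace are unknown. Adaptive bid sets raise the cost by a factor of at least order $\sqrt{h/k}$. We do not claim that the threshold $\Gamma^8$ or the term $m\Gamma$ is optimal, and an efficient algorithm remains to be found.

## A Proofs

We write $\mathbb E_t$ for expectation given the past and the current $(w_t,A_t)$, before the label is drawn.

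### A.1 Two Standard Tools

**Concentration.** If $X_t\in[0,c]$ is adapted, each of

$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+cL,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2cL\tag{4}$$

fails with probability at most $e^{-L}$. Indeed, the inequalities $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$ give two exponential supermartingales, and Markov's inequality applies.

**Designs.** Let $p$ maximize $\log\det(I+T\,\mathbb E_p[z_az_a^{\mathsf T}])+\mathbb E_pg(a)$ over distributions on a finite set. Put $Z=\mathbb E_p[z_az_a^{\mathsf T}]+I/T$. At a maximizer, each partial derivative is at most the $p$-average of the partial derivatives. Hence, for every $a$,

$$\|z_a\|_{Z^{-1}}^2+g(a)\le\mathbb E_p\|z\|_{Z^{-1}}^2+\mathbb E_pg.\tag{5}$$

The first term on the right is at most the dimension. It is also at most the log-determinant, since $x/(1+x)\le\log(1+x)$. With $g=0$ we obtain

$$\langle x,a\rangle^2\le\Gamma\|x\|_{\bar\Sigma_t}^2\qquad\text{for all }x\text{ and all }a\in C_t.\tag{6}$$

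### A.2 Proof of Lemma 3.3

Start with $S=I$. While some $a\in\mathcal A$ has $\|a\|_{S^{-1}}^2>2\Gamma/T$, add $aa^{\mathsf T}$ to $S$. Each addition raises $\log\det S$ by more than $\log(1+2\Gamma/T)\ge\Gamma/T$. By Assumption 3.2, the process stops after fewer than $T$ additions, with $\log\det S\le\Gamma$.

Let $E$ be spanned by the eigenvectors of $S$ with eigenvalue at least $2$, so that $\dim E\le\Gamma/\log2$. Let $\mathcal N$ be a maximal subset of the unit ball of $E$ with pairwise $S$-distances above $2$. The $S$-unit balls in $E$ around its points are disjoint and lie in the Euclidean ball of radius $2$. Comparing volumes gives

$$|\mathcal N|\le2^{\dim E}\sqrt{\det S}\le e^{3\Gamma/2}.$$

For $\|v\|\le1$, choose $v'\in\mathcal N$ within $S$-distance $2$ of $P_Ev$. Then $\|v-v'\|_S^2\le4+2$, and so $\langle v-v',a\rangle^2\le12\Gamma/T$.

If $V\supseteq E$, then $\|\theta_w-P_V\theta_w\|_S^2\le2$, so $\mathrm{res}(V)\le4\Gamma$. Therefore $k_*\le\Gamma/\log2+4\Gamma^2/M\le2\Gamma$. ∎

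**A comparator.** In an oblivious environment, fix a subspace $V$ whose value in (1) is at most $k_*+1$. Its dimension $k$ is at most $\min\{2k_*,3\Gamma\}$. Replace an orthonormal basis $(v_j)$ of $V$ by approximants from Lemma 3.3 to obtain a candidate $W^\circ=(v_j')$. Its prior satisfies $\log(1/q_1(W^\circ))\le3k\Gamma$.

Round each $\langle\theta_w,v_j\rangle$ toward zero to $c_{w,j}\in T^{-1}\mathbb Z$, and put $\theta_w^\circ=\sum_jc_{w,j}v_j'$. Since $\sum_j|c_{w,j}|\le\sqrt k$, we have $\|\theta_w^\circ\|^2\le k$. Rounding changes a prediction by at most $\sqrt{k/T}$, and replacing the basis changes it by at most $\sqrt{12k\Gamma/T}$. Thus

$$\mathcal E:=\sum_t\max_{a\in A_t}\langle\theta_{w_t}-\theta^\circ_{w_t},a\rangle^2\le3\,\mathrm{res}(V)+39k\Gamma\lesssim k_*M/\Gamma.\tag{7}$$

By (3),

$$\sum_t\bar\ell_t(W^\circ)\le\mathcal E+k+kM/\Gamma\lesssim k_*M/\Gamma.\tag{8}$$

### A.3 Proof of Lemma 3.4

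We use the self-normalized bound in Hilbert spaces (Abbasi-Yadkori, 2012, Chapter 3). For predictable covariates, conditionally 1-sub-Gaussian noise and $\|\theta\|\le1$, with probability at least $1-\delta'$ the ridge estimate satisfies

$$\|\hat\theta-\theta\|_G\le1+\sqrt{\log\det G+2\log(1/\delta')}$$

at all times. Apply it to each counterpart with $\delta'=e^{-L}/m$. The radius is at most $4\sqrt\Gamma$, so all intervals are valid and $a_t^*\in C_t$.

Let $\sigma_t=\min\{1,\max_{a\in C_t}\|a\|_{G_t^{-1}}\}$. The interval of any $a\in C_t$ meets that of $a_t^*$, so its gap is at most $16\sqrt\Gamma\sigma_t$.

Since $\min\{1,x\}\le2\log(1+x)$, telescoping determinants bounds the sum of $\sigma_t^2$ over scouting steps by $2m\Gamma$. By (4),

$$\rho\sum_t\sigma_t^2\le4m\Gamma+2L\le6m\Gamma.$$

Cauchy–Schwarz bounds the sum of the gaps by $16\sqrt6\,\Gamma\sqrt{mT/\rho}\le40\Gamma^2\sqrt{mT}$. ∎

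### A.4 Proof of Lemma 3.5

Let $\mathcal T$ be the set of test probes. Note that $\ell_t\le\mathbb E_{\pi_t}\mu_t(a)^2\le1$ and $\mathrm{pen}\le3$, so $0\le\bar\ell_t\le4$.

**Step 1: leverage.** Put $n_t=|\mathcal P_t|+1$, so that $H_t=n_tI/T+\sum_{s\in\mathcal P_t}\Sigma_s$. Split the probes of one counterpart into at most $L$ blocks $\{t:2^j\le n_t<2^{j+1}\}$. Within a block, $H_t$ dominates $2^jI/T$ plus the earlier $\Sigma_s$ of that block.

For $X\succeq0$ we have $\min\{1,\operatorname{tr}X\}\le2\log\det(I+X)$. The sum of $\min\{1,\chi_t\}$ over a block therefore telescopes to at most

$$2\log\det\Big(I+T2^{-j}\sum_{s\in\text{block}}\Sigma_s\Big)\le2\Gamma.$$

Hence, for each $w$,

$$\sum_{\text{probes }t:\ w_t=w}\min\{1,\chi_t\}\le2\Gamma L.\tag{9}$$

**Step 2: independence and bias.** Let $\mathcal G$ be generated by all labels and all scouting answers. Scouting uses no other answers, and the environment is oblivious. Hence $C_t$, $\pi_t$, $H_t$, $\chi_t$, $Q_{t,W}$ and the kind of every step are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(a_s,y_s)$ at probes are independent, and

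$$\zeta_s=y_sa_s-\Sigma_s\theta_{w_s}$$

has mean zero. We can write

$$\tilde\theta_t-\theta_{w_t}=\xi_t-o_t,\qquad\xi_t=H_t^{-1}\sum_{s\in\mathcal P_t}\zeta_s,\qquad o_t=\frac{n_t}TH_t^{-1}\theta_{w_t}.$$

From $\Sigma_t\preceq\chi_tH_t$ and $H_t\succeq n_tI/T$ we get $\|o_t\|_{\Sigma_t}^2\le\chi_tn_t/T$. Since $n_t$ is at most the total number of steps with $w_t$, (9) gives

$$\sum_{t\in\mathcal T}\|o_t\|_{\Sigma_t}^2\le2\Gamma L.\tag{10}$$

**Step 3: the squared error.** Condition on $\mathcal G$. Because $\sum_{s\in\mathcal P_t}\bar\Sigma_s\preceq H_t$, the variable $\langle a,\xi_t\rangle$ has variance at most $\|a\|_{H_t^{-1}}^2$. By (6) and Hoeffding's lemma, it is sub-Gaussian with variance proxy $\Gamma\|a\|_{H_t^{-1}}^2$. The variables

$$Z_w=\sum_{t\in\mathcal T:\,w_t=w}\|\xi_t\|_{\Sigma_t}^2=\sum_{t\in\mathcal T:\,w_t=w}\ \sum_a\pi_t(a)\langle a,\xi_t\rangle^2$$

are independent across $w$. By (9), $\mathbb EZ_w\le2\Gamma L$, and $Z_w$ is a sum of squares of sub-Gaussian variables whose proxies total at most $2\Gamma^2L$.

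A sub-Gaussian variable $X$ with proxy $s^2$ has $\mathbb Ee^{X^2/(4s^2)}\le\sqrt2$. By Jensen's inequality, $z_w=Z_w/(8\Gamma^2L)$ therefore has $\mathbb Ee^{z_w}\le\sqrt2$. For $u\in[0,1]$, the inequality $e^{uz}\le1+uz+u^2e^z$ gives

$$\mathbb Ee^{uz_w}\le\exp(u\,\mathbb Ez_w+2u^2).$$

Take $u=M^{-1/2}$ in Chernoff's bound. With probability at least $1-e^{-L}$,

$$\sum_{t\in\mathcal T}\|\xi_t\|_{\Sigma_t}^2\le2m\Gamma L+8\Gamma^2L(2+L)\sqrt M\lesssim\Gamma LM.\tag{11}$$

**Step 4: the linear error.** Let $e_t(W)=\langle Q_{t,W}\theta_{w_t},\xi_t\rangle$. We claim that, with probability at least $1-e^{-L}$, every candidate $W$ and every time interval $\mathcal I$ satisfy

$$\Big|\sum_{t\in\mathcal T\cap\mathcal I}e_t(W)\Big|\le\frac14\sum_{t\in\mathcal T\cap\mathcal I}\ell_t(W)+\frac1\eta.\tag{12}$$

Fix $W$ and $\mathcal I$, and condition on $\mathcal G$. Let $\Lambda$ be the sum of misfits on the right. The sum on the left equals $\sum_s\langle g_s,\zeta_s\rangle$, where

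$$g_s=\sum_{t\in\mathcal T\cap\mathcal I:\ s\in\mathcal P_t}H_t^{-1}Q_{t,W}\theta_{w_t}$$

is $\mathcal G$-measurable. For one counterpart $w$, Minkowski's inequality, $Q_{t,W}\preceq\Sigma_t$ and (9) give

$$\Big(\sum_{s:\,w_s=w}\|g_s\|_{\bar\Sigma_s}^2\Big)^{1/2}\le\sum_t\|Q_{t,W}\theta_w\|_{H_t^{-1}}\le\sum_t\sqrt{\chi_t\ell_t(W)}\le\Big(2\Gamma L\sum_t\ell_t(W)\Big)^{1/2}.$$

Here $t$ ranges over the steps of $\mathcal T\cap\mathcal I$ with $w_t=w$. Square this bound and sum over $w$. By (6) and Hoeffding's lemma, $\sum_s\langle g_s,\zeta_s\rangle$ has variance proxy $2\Gamma^2L\Lambda$. This proxy has no factor of $m$.

Since $(\Lambda/4+1/\eta)^2\ge\Lambda/\eta$, inequality (12) fails for this pair with probability at most

$$2\exp\Big(-\frac1{4\eta\Gamma^2L}\Big)\le2e^{-12\Gamma^2}.$$

There are at most $e^{9\Gamma^2}$ candidates and $T^2$ intervals, so a union bound proves the claim.

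**Step 5: the weights.** Let $\mathbb E_t'$ condition also on step $t$ being a test probe, and put $d_t=\|\tilde\theta_t-\theta_{w_t}\|_{\Sigma_t}^2$. Suppress $W$ from the notation. By (3),

$$\mathbb E_t'\hat\ell_t=\ell_t+e_t-\langle Q_t\theta_{w_t},o_t\rangle,\qquad\mathbb E_t'\hat\ell_t^2\le\langle\tilde\theta_t,Q_t\tilde\theta_t\rangle\le2\ell_t+2d_t.$$

Also $|\langle Q_t\theta_{w_t},o_t\rangle|\le\ell_t/4+\|o_t\|_{\Sigma_t}^2$.

Define $\iota_t=\eta\|o_t\|_{\Sigma_t}^2+2\eta^2d_t$, which does not depend on $W$. By (10) and (11), $\sum_{\mathcal T}\iota_t\lesssim\Gamma$. Using $\eta\le1/8$ and $(1-x+x^2)^{-1}\le1+x+x^2$, we obtain

$$\mathbb E_t'F_t\le e^{-\eta(\ell_t/2+e_t+\mathrm{pen})+\iota_t},\qquad\mathbb E_t'F_t^{-1}\le e^{\eta(3\ell_t/2+e_t+\mathrm{pen})+\iota_t}.\tag{13}$$

The weights $q_t$ depend on the same noise as $e_t$, so we cannot simply average $e_t$ away. We absorb it with a Lindley (1952) recursion, used only in the analysis. Set $D_1(W)=0$ and

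$$D_{t+1}=\max\{0,\ D_t-\ell_t/4-e_t\}\quad\text{for }t\in\mathcal T,$$

with $D_{t+1}=D_t$ otherwise. Unrolling the recursion and applying (12) gives $0\le\eta D_t\le1$. On that event, the distributions $q_t'\propto q_te^{-\eta D_t}$ satisfy $q_t\le e\,q_t'$.

Consider the potential

$$\Phi_t=\sum_Wq_1(W)\,e^{-\eta D_t(W)}\prod_{s\in\mathcal T,\ s<t}F_s(W).$$

At a test probe, $D_{t+1}$ is determined before the bid is drawn, and $D_{t+1}-D_t\ge-\ell_t/4-e_t$. The first inequality in (13) therefore gives

$$\mathbb E_t'\frac{\Phi_{t+1}}{\Phi_t}\le e^{\iota_t}\,\mathbb E_{q_t'}e^{-\eta\bar\ell_t/4}\le\exp\Big(\iota_t-\frac\eta8\mathbb E_{q_t'}\bar\ell_t\Big).$$

This holds whether or not (12) does. Since $\Phi_1=1$, Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-L}$,

$$\frac\eta8\sum_{\mathcal T}\mathbb E_{q_t'}\bar\ell_t\le L+\sum_{\mathcal T}\iota_t-\log\Phi_{T+1}.$$

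The second inequality in (13) gives another supermartingale, for $W^\circ$. Outside a further event of probability $e^{-L}$, it combines with (12) to give

$$-\sum_{\mathcal T}\log F_t(W^\circ)\le L+1+\sum_{\mathcal T}\iota_t+2\eta\sum_{\mathcal T}\bar\ell_t(W^\circ).$$

Keeping only the term of $W^\circ$ in $\Phi_{T+1}$, we have

$$-\log\Phi_{T+1}\le3k\Gamma+1-\sum_{\mathcal T}\log F_t(W^\circ).$$

Consequently,

$$\sum_{\mathcal T}\mathbb E_{q_t'}\bar\ell_t\lesssim\frac{k\Gamma}\eta+\sum_{\mathcal T}\bar\ell_t(W^\circ).$$

Finally, $\chi_t$, $q_t'$ and $\bar\ell_t$ are determined before the label, and a step with $\chi_t\le1$ is a test probe with probability $\rho$. Apply (4) to each of the two sums, and use (8):

$$\sum_{t:\,\chi_t\le1}\mathbb E_{q_t'}\bar\ell_t\lesssim\frac{k\Gamma}{\eta\rho}+\frac{k_*M}\Gamma\lesssim k_*L\Gamma^3\sqrt M+\frac{k_*M}\Gamma\lesssim\frac{Lk_*M}\Gamma.$$

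The last step uses $\Gamma^4\le\sqrt M$. We excluded six events, each of probability at most $e^{-L}$. Since $q_t\le e\,q_t'$, the lemma follows. ∎

### A.5 Proofs of Theorem 3.6 and Corollary 3.7

Every proposed bid lies in $C_t$, so Lemma 3.4 proves the adaptive bound. The bounds on $k_*$ are (2) and Lemma 3.3. For the oblivious bound we may assume $M\le T$, because $\mathrm{Reg}_T\le2\alpha_fT$ always.

**One main step.** Suppose $a_t^*\in C_t$, and fix the sampled candidate $W$. Put

$$v=\Pi_{t,W}\theta_{w_t},\qquad\nu(a)=\langle v,a\rangle,\qquad\epsilon=\max_{a\in C_t}|\mu_t(a)-\nu(a)|.$$

By (3) and (6),

$$\epsilon^2\le\Gamma\|\theta_{w_t}-v\|_{\bar\Sigma_t}^2\le2\Gamma(\ell_t(W)+1/T).$$

With $\omega=(v,-1)$ we have $\nu(a)-\hat\mu_t(a)=\langle\omega,z_a\rangle$. The vectors $z_a$ span at most $k(W)+1$ dimensions. Let $x=\|z_{a_t^*}\|_{Z^{-1}}$ and apply (5) with $g=\lambda\hat\mu_t$:

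$$\nu(a_t^*)-\mathbb E_p\nu\le\frac{k(W)+1-x^2}\lambda+(x+1)\|\omega\|_Z\le\frac{k(W)+2}\lambda+\frac\lambda2\|\omega\|_Z^2.$$

Moreover,

$$\|\omega\|_Z^2\le2\,\mathbb E_p(\mu_t-\hat\mu_t)^2+2\epsilon^2+\ell_t(W)+1/T.$$

Replacing $\nu$ by $\mu_t$ costs at most $2\epsilon\le1/\lambda+\lambda\epsilon^2$. Therefore

$$\mu_t(a_t^*)-\mathbb E_p\mu_t\le5\lambda\Gamma\big(\bar\ell_t(W)+1/T\big)+\lambda\,\mathbb E_p(\mu_t-\hat\mu_t)^2.\tag{14}$$

**The forecast.** For outcomes and predictions in $[-1,1]$, the square loss of the exponentially weighted average with rate $1/8$ exceeds that of any expert by at most $8\log(1/\text{prior weight})$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Let $\mu_t^\circ$ be the prediction of the comparator from Section A.2. At main steps put

$$N_t=(\hat\mu_t(a_t)-y_t)^2-(\mu_t^\circ(a_t)-y_t)^2,$$

and otherwise put $N_t=0$. Then $\sum_tN_t\lesssim k(\Gamma+mL)$. Define

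$$\varepsilon_t=\mathbb E_t\big[\mathbf 1\{t\text{ is a main step}\}\,(\hat\mu_t(a_t)-\mu_t(a_t))^2\big],$$

and define $\varepsilon_t^\circ$ in the same way with $\mu_t^\circ$ in place of $\hat\mu_t$. We have $|N_t|\le4$, $\mathbb E_tN_t=\varepsilon_t-\varepsilon_t^\circ$ and $\mathbb E_tN_t^2\le32(\varepsilon_t+\varepsilon_t^\circ)$. Hence

$$\mathbb E_te^{-N_t/64}\le e^{(3\varepsilon_t^\circ-\varepsilon_t)/128}.$$

By Markov's inequality and (7), with probability at least $1-e^{-L}$,

$$\sum_t\varepsilon_t\le2\sum_tN_t+3\mathcal E+128L\lesssim Lk_*M.\tag{15}$$

**Summation.** By (9) there are at most $2m\Gamma L$ forced probes, and each has gap at most $2$. By (4), the sum of the remaining gaps is at most $2L$ plus twice the sum of their conditional expectations.

A step is a scouting step or a test probe with probability at most $2\rho$. By Lemma 3.4, these steps contribute at most $80\sqrt{mT}$ to the sum of conditional expectations. By (14), (15) and Lemma 3.5, main steps contribute at most

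$$5\lambda\Gamma\Big(1+\sum_{t:\,\chi_t\le1}\mathbb E_{q_t}\bar\ell_t\Big)+\lambda\sum_t\varepsilon_t\lesssim\lambda Lk_*M=Lk_*\sqrt{MT}.$$

The total failure probability is at most $10e^{-L}\le\delta$. Multiplying by $\alpha_f$ proves the theorem.

For the corollary, Assumption 3.1 holds after rescaling, with bid feature $\varphi$ and hidden states $\Psi u_w$. These hidden states have rank at most $h$. The joint feature dimension is $N(h+1)$, so $\Gamma\lesssim NhL$. Substituting into the theorem gives the claim. ∎

### A.6 Proof of Theorem 3.8

Each counterpart appears $\tau=\lfloor T/m\rfloor\ge T/(2m)$ times, in any fixed order. Leftover steps offer a single bid. A bid is an item described by a unit vector $z\in\mathbb R^h$, and counterpart $w$ accepts it with probability $1/2+\langle u_w',z\rangle$.

Both constructions below have $\|u_w'\|^2\le hk/\tau\le1/(16m)$, so all acceptance probabilities lie in $[1/4,3/4]$. The stated norm bounds hold with feature $(z,1)/\sqrt2$, hidden state $(\sqrt2u_w',0)$, and a constant context through which $\Theta$ supplies the term $1/2$. It suffices to bound the regret averaged over random instances.

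**(a)** Offer $\{\pm k^{-1/2}\}^k$ in the first $k$ coordinates. Draw each $u_w'$ uniformly from $\{\pm\sigma\}^k$, where $\sigma^2=k/(64\tau)$.

Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $\frac{16}3\cdot\frac{4\sigma^2}k\cdot\tau=\frac13$. By Pinsker's inequality, each coordinate of each proposed bid has the wrong sign with probability at least $1/4$. A wrong sign costs $2\sigma/\sqrt k$. The expected regret is therefore at least $mk\sqrt\tau/16\ge k\sqrt{mT}/23$.

**(b)** Take $J=\lfloor h/k\rfloor$ disjoint blocks of $k$ coordinates, and let $\sigma^2=kJ/\tau$. Draw one block $j^*$ uniformly. Every $u_w'$ vanishes outside this block and equals $c_w\in\mathbb R^k$ inside it. The coordinates of all the $c_w$ are independent, with density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. This density has Fisher information $\pi^2/\sigma^2$.

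At step $t$, let $\bar c_{t,j}$ be the posterior mean of $c_{w_t}$ given the history and the hypothesis $j^*=j$. In each block $j$, choose a hyperplane $E_{t,j}$ orthogonal to $\bar c_{t,j}$, and offer a finite $1/2$-net of its unit sphere. The bid set is the union of these nets. It depends only on the history, and only finitely many items can ever occur.

Given the history, $j^*$ and the proposed bid, the acceptance probability is exactly $1/2$. Inside block $j^*$ this follows from orthogonality, and outside it the hidden state vanishes. By induction, the entire history is independent of $j^*$. So each counterpart receives $\tau/J$ bids from block $j^*$ in expectation. Writing $P$ for the projection onto $E_{t,j^*}$ and $c=c_{w_t}$, the expected regret at step $t$ is at least $\frac12\mathbb E\|Pc\|$.

We bound this quantity by the van Trees argument (Gill and Levit, 1995). Let $p$ be the joint density of $j^*$, all hidden states, and the history before step $t$. The projection $P$ depends only on the history and $j^*$, and $p$ vanishes on the boundary of the cube. Integration by parts in $c$ gives

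$$k-1=-\mathbb E\langle Pc,\nabla_c\log p\rangle.$$

The score $\nabla_c\log p$ is the prior score plus one term for each earlier bid made to this counterpart from block $j^*$. Given the parameters, these terms are martingale differences with conditional second moment at most $16/3$. Thus

$$\mathbb E\|\nabla_c\log p\|^2\le\frac{\pi^2k}{\sigma^2}+\frac{16\tau}{3J}\le\frac{16k}{\sigma^2}.$$

Cauchy–Schwarz and $k-1\ge k/2$ give $\mathbb E\|Pc\|^2\ge k\sigma^2/64$. Since $\|c\|\le\sigma\sqrt k$, it follows that $\mathbb E\|Pc\|\ge\sigma\sqrt k/64$. Summing over the $m\tau$ steps and using $J\ge h/(2k)$,

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{mk\sqrt{J\tau}}{128}\ge\frac{\sqrt{hkmT}}{256}.\qquad∎$$
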